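# THE COMPONENT COST OF CONDITIONING FROM ONE METROPOLIS STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixture of product distributions can express dependence between the weights of a Bayesian neural network, at a price in components. For shallow networks of width $N$, Anonymous (2026) determined this price. At fixed tolerances below the relevant gaps, the log component count is $\Theta(\sqrt N)$ to match the best product over neurons and $\Theta(N)$ to approach the posterior in KL. We give a short, self-contained proof of the three theorems that make up this result, with unchanged hypotheses and conclusions. The lower bounds come from one Metropolis step per neuron, with the prior as proposal. Given the proposal, the expected output is a prior output plus a constant, up to a small $L^2$ error, so Jensen's inequality applies. This replaces the original analysis of all weak output limits. The upper bounds use a variance calculation and a symmetrized KL identity.

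## 1 INTRODUCTION

Variational inference for Bayesian neural networks often treats the weights as independent (Blundell et al., 2015). In wide networks, the resulting approximation can ignore the data (Coker et al., 2022). Mixing $L$ products restores some dependence (Jaakkola & Jordan, 1998), and Anonymous (2026, Theorems 1–3) showed that the gains arrive at two scales, $\log L\asymp\sqrt N$ and $\log L\asymp N$. The same scales appear as inverse temperatures in tempered linear networks (Zhang & Randrianarisoa, 2026). The original proof of the component counts is the only one we know.

The two-input example in that paper shows what must be proved. A bias-free ReLU network observes labels $\pm1$ at inputs $\pm1$ with noise variance $1/2$. The limiting variational objective is $3$ for products over scalar weights, $2$ for products over neurons and $1+\log2$ for the posterior. Going from $3$ to $2$ moves the output mean. Going below $2$ requires shrinking the fluctuation around that mean. The hard step is to show, for a general convex loss and arbitrary factors, that $e^{o(N)}$ components gain nothing from such shrinking.

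The original proof identifies every weak output limit as a Gaussian convolution. It clips the neuron outputs, runs a Lindeberg replacement, interpolates covariances, smooths test functions and removes the clipping along a diagonal subsequence. Further arguments carry the unbounded loss and the means through the limit.

We work at finite width instead. Since the loss is convex, it suffices to exhibit a shifted prior output as an approximate *conditional expectation* of the mixture's output. One accept–reject step does this. Gaussian limits then enter only through the ordinary central limit theorem under the prior.

The step is an independence sampler (Hastings, 1970; Tierney, 1994) with a reduced acceptance probability. Comparing convex functions through the conditional mean of a coupling is the idea behind weak transport (Marton, 1996; Gozlan et al., 2017); Hu (2026) is a recent use with maximal couplings. Our contribution is the coupling estimate in Lemma 4 and the shorter route it opens. The mean bound, the rectangular cells, the sparse random components and the argument for a positive gap are due to Anonymous (2026). We prove each in the form needed here.

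## 2 THE NETWORK AND TWO MIXTURE FAMILIES

Neuron $i$ carries weights $\theta_i=(a_i,b_i)\in\mathbb R\times\mathbb R^d$. Let $u$ be the standard Gaussian law on this space, so the prior is $U_N=u^{\otimes N}$. For a globally Lipschitz activation $\varphi$, set

$$z_h(a,b)=a\varphi(b^Th),\qquad F_N(h)=N^{-1/2}\sum_{i=1}^N z_h(\theta_i).$$

The dimension $d$ and the inputs $H=(h_1,\dots,h_s)$ do not change with $N$. We abbreviate $z=(z_{h_1},\dots,z_{h_s})$ and $F(\theta)=N^{-1/2}\sum_i z(\theta_i)$.

The loss $V:\mathbb R^s\to[0,\infty)$ is convex and $C^1$, and $V(v)\le c(1+\|v\|^2)$. It defines the posterior and the variational objective

$$P_N=Z_N^{-1}e^{-V(F)}U_N,\qquad G_N(Q)=D_{\rm KL}(Q\|U_N)+\mathbb E_QV(F).$$

Because $V\ge0$, the following identity holds in $[0,\infty]$:

$$D_{\rm KL}(Q\|P_N)=G_N(Q)+\log Z_N.\tag{1}$$

Let $\mathcal W_{N,L}$ be the set of mixtures $\sum_{j=1}^L\pi_j\bigotimes_{i=1}^NQ_{ij}$, where each $Q_{ij}$ is any law for one neuron. Let $\mathcal S_{N,L}\subset\mathcal W_{N,L}$ be the subfamily in which each $Q_{ij}$ is a product over its $d+1$ scalar coordinates. No other condition is placed on the factors or on the mixture weights.

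The limits are expressed through

$$\psi(h)=\mathbb E_u\varphi(b^Th),\qquad K(h,h')=\mathbb E_u[z_hz_{h'}],\qquad \ell(v)=\mathbb EV(\Gamma+v),\quad\Gamma\sim\mathcal N(0,K_{HH}).$$

Subscripts denote evaluation on a finite set of inputs, and $\dagger$ denotes the pseudoinverse. The function $\ell$ is finite and convex, hence continuous.

## 3 TWO SCALES FROM ONE INEQUALITY

Both lower bounds rest on the following fact. If $Q_N\in\mathcal W_{N,L_N}$ has bounded objective and $\log L_N=o(N)$, then

$$G_N(Q_N)\ \ge\ D_{\rm KL}(Q_N\|U_N)+\ell(\mathbb E_{Q_N}F)-o(1).\tag{2}$$

After (2), we need only ask which means are reachable and what they cost in KL.

**Why the prior fluctuation survives.** Draw a network from the mixture and, independently, a network $X$ from the prior. Offer each neuron its counterpart in $X$, with an acceptance rule that preserves the mixture. On average the factors are close to the prior, so most offers are accepted. The rejected offers have a centered effect on the conditional mean given $X$, because the rule is reversible. Their sum is therefore small (Appendix A).

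With scalar factors and $\log L=o(\sqrt N)$, the reachable limiting means are the multiples of $\psi$. This leads to

$$J_S=\min_{m\in\mathbb R}\{\tfrac12m^2+\ell(m\psi_H)\},\tag{3}$$

with unique minimizer $m_*$. The three theorems below are those of Anonymous (2026), with the same numbering.

**Theorem 1 (Below the square-root scale).** *Suppose $\log L_N=o(\sqrt N)$. Then $\inf_{\mathcal S_{N,L_N}}G_N\to J_S$. If $Q_N\in\mathcal S_{N,L_N}$ and $G_N(Q_N)\le J_S+o(1)$, then for each fixed finite query set $A$, the law of $F_N(A)$ under $Q_N$ converges weakly to $\mathcal N(m_*\psi_A,K_{AA})$ and its mean converges to $m_*\psi_A$.*

Allowing every mean in the range of the kernel gives

$$J_B=\min_{v\in\operatorname{range}K_{HH}}\{\tfrac12v^TK_{HH}^\dagger v+\ell(v)\}.\tag{4}$$

Write $v_*$ for the unique minimizer and $\lambda_*=K_{HH}^\dagger v_*$.

**Sampling the components.** A product over neurons that nearly attains (4) is an average of scalar products, each changing about $\sqrt N$ neurons. Anonymous (2026), following the sparse signaling of Bloch (2016), samples $L$ of them and invokes a channel-resolvability bound (Yu & Tan, 2019; see also Wyner, 1975; Hayashi, 2006). The second-moment case of that bound is enough. It reduces to the variance of a sample mean, as in Maurey's empirical method (Pisier, 1981), and we compute it directly (Appendix B).

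**Theorem 2 (The square-root scale).**

1. *Given $\epsilon>0$, there exist $C_\epsilon<\infty$ and $Q_N\in\mathcal S_{N,L_N}$ such that $\log L_N\le C_\epsilon\sqrt N+O(1)$ and $\limsup_NG_N(Q_N)\le J_B+\epsilon$.*
2. *Whenever $\sqrt N\ll\log L_N\ll N$, we have $\inf_{\mathcal S_{N,L_N}}G_N\to J_B$.*
3. *For $0<\epsilon<J_S-J_B$, the least $L$ such that $\mathcal S_{N,L}$ contains a $Q$ with $G_N(Q)\le J_B+\epsilon$ satisfies $\log L=\Theta(\sqrt N)$.*

**The remaining distance to the posterior.** Put $Z=\mathbb Ee^{-V(\Gamma)}$. By (1), the value $J_B$ corresponds to the limiting posterior KL $\Delta=J_B+\log Z$. To get below it, we round each neuron's output to finitely many values and take the exact posterior of the rounded network (Appendix C).

**Theorem 3 (The linear scale).** *Let $L_{\min}(N,\epsilon)$ be the least $L$ such that $\mathcal S_{N,L}$ contains a $Q$ with $D_{\rm KL}(Q\|P_N)\le\epsilon$. Then $\log L_{\min}(N,\epsilon)=O(N)$ for each $\epsilon>0$. If $V$ is not constant on the support of $\Gamma$, then $\Delta>0$, and $\log L_{\min}(N,\epsilon)=\Theta(N)$ for each $0<\epsilon<\Delta$. Both counts remain valid with $\mathcal W_{N,L}$ in place of $\mathcal S_{N,L}$.*

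## 4 CONCLUSION

The two component counts follow from a finite-width coupling and second-moment estimates. They do not require a description of all weak output limits. Anonymous (2026) also uses that description for nonconvex losses and predictive scores, and we do not reprove those further results. We make no attempt to optimize $C_\epsilon$.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been checked by a proof assistant.

## SUPPORTING MATERIAL

The appendices contain the complete proofs and assume no result of Anonymous (2026).

Table 1: Where each step is proved and what it replaces.

| Step | Original argument | Argument here |
|---|---|---|
| The prior fluctuation survives | Clipping, Lindeberg replacement, Gaussian interpolation, smoothing, diagonal extraction | One Metropolis step (A.2) |
| Lower bounds $J_B$ and $J_S$ | Tilted losses, Portmanteau, uniform integrability under the mixture | Jensen's inequality (A.3, B.1) |
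| $O(\sqrt N)$ construction | Cited covering lemma, triangular-array CLT | Two variance calculations (B.2) |
| $O(N)$ construction | $L^4$ approximation, conditional variances, comparison of normalizers | Symmetrized KL (C.2) |

## A THE METROPOLIS COUPLING AND THE WHOLE-NEURON BOUND

### A.1 STANDARD ESTIMATES

Constants $C$ depend only on $\varphi$, $H$ and $c$. We write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. Sequences may be indexed by any infinite set of widths.

We use the iid central limit theorem (CLT), $L^2$ martingale convergence and three textbook inequalities (Boucheron et al., 2013, Chapters 4–5):

- Pinsker's inequality, $\mathrm{TV}(Q,R)\le\sqrt{D_{\rm KL}(Q\|R)/2}$.
- The entropy inequality, $\mathbb E_Q\phi\le D_{\rm KL}(Q\|R)+\log\mathbb E_Re^\phi$.
- Gaussian concentration, $\log\mathbb E_\gamma e^{t(\phi-\mathbb E_\gamma\phi)}\le t^2\mathrm{Lip}(\phi)^2/2$ for a standard Gaussian law $\gamma$ and all real $t$.

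Combining the last two and optimizing $t$ gives

$$|\mathbb E_Q\phi-\mathbb E_\gamma\phi|\le\mathrm{Lip}(\phi)\sqrt{2D_{\rm KL}(Q\|\gamma)}.\tag{5}$$

**Prior moments.** Under $u$, the vector $z$ is centered with covariance $K_{HH}$. Since $\|z\|\le C(1+a^2+\|b\|^2)$, it has an exponential moment. The entropy inequality makes $z$ integrable under every law with finite KL to $u$. Under $U_N$, we have $\|F\|_2^2=\operatorname{tr}K_{HH}$ and $\mathbb E\|F\|^4\le C$. For fixed $\lambda$, Taylor expansion gives

$$\log\mathbb E_{U_N}e^{\lambda^TF}=N\log\mathbb E_ue^{\lambda^Tz/\sqrt N}\longrightarrow\tfrac12\lambda^TK_{HH}\lambda.\tag{6}$$

**Continuity of the loss.** For a unit vector $e$ and $\rho=1+\|v\|$, convexity and $V\ge0$ give $\rho\,e^T\nabla V(v)\le V(v+\rho e)\le5c\rho^2$. Thus $\|\nabla V(v)\|\le5c(1+\|v\|)$, and Cauchy–Schwarz gives

$$\mathbb E|V(Y)-V(Y')|\le5c\,(1+\|Y\|_2+\|Y'\|_2)\,\|Y-Y'\|_2.\tag{7}$$

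It follows that for $X\sim U_N$, bounded deterministic $v_N$ and $\|\xi_N\|_2\to0$,

$$\mathbb EV(F(X)+v_N+\xi_N)=\ell(v_N)+o(1).\tag{8}$$

For constant $v_N$ and $\xi_N=0$, this is the CLT with the fourth-moment bound. In general, pass to subsequences on which $v_N$ converges and apply (7).

**The cost of the components.** Let $Q=\sum_j\pi_jQ_j\in\mathcal W_{N,L}$, with $Q_j=\bigotimes_iQ_{ij}$ and zero weights omitted. Suppose $D=D_{\rm KL}(Q\|U_N)<\infty$, and put $k_{ij}=D_{\rm KL}(Q_{ij}\|u)$. Since $\pi_jQ_j\le Q$,

$$\sum_{i,j}\pi_jk_{ij}=\sum_j\pi_j\mathbb E_{Q_j}\log\frac{dQ_j}{dU_N}\le\sum_j\pi_j\mathbb E_{Q_j}\log\Big(\frac1{\pi_j}\frac{dQ}{dU_N}\Big)\le D+\log L.\tag{9}$$

### A.2 THE COUPLING

**Lemma 4 (One Metropolis step).** *Let $Q\in\mathcal W_{N,L}$ have $D=D_{\rm KL}(Q\|U_N)<\infty$. There is a coupling of $\theta\sim Q$ and $X\sim U_N$ such that*

$$\mathbb E[F(\theta)\mid X]=F(X)+\mathbb E_QF+\xi,\qquad\mathbb E\|\xi\|^2\le C\Big(\frac{D+\log L}{N}\Big)^{1/4}.$$

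*Proof.* Put $q_{ij}=dQ_{ij}/du$ and define the symmetric function

$$w_{ij}(x,y)=\min\{1,\,q_{ij}(x),\,q_{ij}(y)\}.$$

Draw a label $J\sim\pi$, then $Y\sim Q_J$. Draw $X\sim U_N$ independently of both. With an independent coin for each $i$, set $\theta_i=X_i$ with probability $w_{iJ}(X_i,Y_i)/q_{iJ}(Y_i)$, and set $\theta_i=Y_i$ otherwise. The denominator is almost surely positive.

Integrating over $Y_i$ cancels that denominator. For bounded $\phi$, and also for $\phi=z$,

$$\mathbb E[\phi(\theta_i)\mid X,J=j]=\mathbb E_{Q_{ij}}\phi+\int w_{ij}(X_i,y)\{\phi(X_i)-\phi(y)\}\,u(dy).\tag{10}$$

The integrand is antisymmetric, so the last term averages to zero over $X_i\sim u$. Given $J=j$, the $\theta_i$ therefore have laws $Q_{ij}$, and they are independent by construction. Hence $\theta\sim Q$.

Now take $\phi=z$ and average (10) over $J$, which is independent of $X$. Write $w_i=\sum_j\pi_jw_{ij}\in[0,1]$. Since $\int\{z(x)-z(y)\}\,u(dy)=z(x)$, we obtain the stated identity with

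$$\xi=-N^{-1/2}\sum_ir_i(X_i),\qquad r_i(x)=\int\{1-w_i(x,y)\}\{z(x)-z(y)\}\,u(dy).$$

The vectors $r_i(X_i)$ are independent, and antisymmetry again makes them centered. Jensen's inequality, Cauchy–Schwarz and $\mathbb E_u\|z\|^4<\infty$ give

$$\mathbb E_u\|r_i\|^2\le\iint(1-w_i)^2\|z(x)-z(y)\|^2\,du\,du\le C\Big(\iint(1-w_i)\,du\,du\Big)^{1/2}.$$

Finally, $1-w_{ij}(x,y)\le(1-q_{ij}(x))_++(1-q_{ij}(y))_+$, and each term on the right integrates to $\mathrm{TV}(Q_{ij},u)$. By Pinsker's inequality, $\iint(1-w_i)\le\sum_j\pi_j\sqrt{2k_{ij}}$. Concavity and (9) now yield

$$\mathbb E\|\xi\|^2=\frac1N\sum_i\mathbb E_u\|r_i\|^2\le C\Big(\frac1N\sum_{i,j}\pi_jk_{ij}\Big)^{1/4}\le C\Big(\frac{D+\log L}{N}\Big)^{1/4}.\qquad\square$$

The usual Metropolis rule has no $1$ in the minimum defining $w_{ij}$. Including it bounds the error by prior integrals, which is why heavy-tailed factors need no separate treatment.

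### A.3 THE LOWER BOUND

**Corollary 5 (Whole-neuron lower bound).** *Let $Q_N\in\mathcal W_{N,L_N}$, with $\log L_N=o(N)$ and $G_N(Q_N)$ bounded. Then $D_N=D_{\rm KL}(Q_N\|U_N)$ and $\mu_N=\mathbb E_{Q_N}F$ are bounded, and*

$$G_N(Q_N)\ge D_N+\ell(\mu_N)-o(1)\ge J_B-o(1).$$

*Proof.* Since $V\ge0$, the sequence $D_N$ is bounded. For each fixed $\lambda$, the entropy inequality and (6) give

$$D_N\ge\lambda^T\mu_N-\tfrac12\lambda^TK_{HH}\lambda-o(1).\tag{11}$$

Taking signed coordinate vectors for $\lambda$ bounds $\mu_N$. Conditional Jensen, Lemma 4 and (8) then give the first inequality:

$$\mathbb E_{Q_N}V(F)\ge\mathbb EV(F(X)+\mu_N+\xi_N)=\ell(\mu_N)+o(1).$$

For the second, consider any subsequence with $\mu_N\to\mu$. We have $F\in\operatorname{range}K_{HH}$ almost surely under $U_N$, hence under $Q_N$, so $\mu$ lies in that range. Choosing $\lambda=K_{HH}^\dagger\mu$ in (11) gives

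$$\liminf\{D_N+\ell(\mu_N)\}\ge\tfrac12\mu^TK_{HH}^\dagger\mu+\ell(\mu)\ge J_B.\qquad\square$$

## B SCALAR MIXTURES AND THE SQUARE-ROOT SCALE

### B.1 PROOF OF THEOREM 1

**Attainment.** Let $S_N\in\mathcal S_{N,1}$ be the prior with $m_*/\sqrt N$ added to every $a_i$. Its density relative to $U_N$ is $\exp(m_*T_N-m_*^2/2)$, where $T_N=N^{-1/2}\sum_ia_i$, and its prior KL is $m_*^2/2$. The shift adds $m_*N^{-1}\sum_i\varphi(b_i^Th)$ to the prior output at $h$, and this term tends to $m_*\psi(h)$ in $L^2$. By (8), $G_N(S_N)\to J_S$. By the CLT, $F_N(A)$ converges weakly to $\mathcal N(m_*\psi_A,K_{AA})$ under $S_N$.

**The reachable means.** Let $Q_N\in\mathcal S_{N,L_N}$ have bounded objective, with $\log L_N=o(\sqrt N)$. Put $m_N=\mathbb E_{Q_N}T_N$. Since $T_N$ is $1$-Lipschitz, (5) gives $m_N^2\le2D_N$.

Under a factor $Q_{ij}$, the weights $a$ and $b$ are independent, so their prior KL values satisfy $k^a+k^b=k_{ij}$. Two applications of (5) give

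$$\big|\mathbb E_{Q_{ij}}[a\{\varphi(b^Th)-\psi(h)\}]\big|\le\sqrt{2k^a}\cdot\mathrm{Lip}(\varphi)\|h\|\sqrt{2k^b}\le\mathrm{Lip}(\varphi)\|h\|\,k_{ij}.$$

Summing with (9), for each fixed $h$,

$$|\mathbb E_{Q_N}F_N(h)-m_N\psi(h)|\le\mathrm{Lip}(\varphi)\|h\|\,\frac{D_N+\log L_N}{\sqrt N}\longrightarrow0.\tag{12}$$

**Value and stability.** The objective in (3) is $1$-strongly convex, so its value at $m$ is at least $J_S+(m-m_*)^2/2$. Corollary 5 and (12) therefore give

$$\begin{aligned}G_N(Q_N)&\ge D_N+\ell(m_N\psi_H)-o(1)\\&\ge J_S+\big[D_N-\tfrac12m_N^2\big]+\big[\tfrac12(m_N-m_*)^2\big]-o(1).\end{aligned}\tag{13}$$

Both brackets are nonnegative. Applying (13) to approximate minimizers, and recalling $G_N(S_N)\to J_S$, proves that the infimum tends to $J_S$.

If $G_N(Q_N)\le J_S+o(1)$, both brackets tend to zero. Thus $m_N\to m_*$, and (12) gives convergence of the means. The sum of the brackets is

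$$D_N-m_*m_N+\tfrac12m_*^2=D_{\rm KL}(Q_N\|S_N).$$

By Pinsker's inequality, $F_N(A)$ has the same weak limit under $Q_N$ as under $S_N$. $\square$

### B.2 PROOF OF THEOREM 2

**Cells.** Cut each coordinate of $\mathbb R^{d+1}$ at the multiples of $2^{-n}$ in $[-n,n]$. This gives a finite number $M$ of boxes $B$, each with $u(B)>0$. Every conditional law $u(\cdot\mid B)$ is a product over scalar coordinates. Let $\bar z$ be the conditional expectation of $z$ given the box. It is bounded and centered, and martingale convergence gives $\|z-\bar z\|_2\to0$ as $n\to\infty$.

Put $g=\lambda_*^T\bar z$ and $v=\mathbb E_u[zg]$. As $n\to\infty$, we have $v\to v_*$ and $\mathbb E_ug^2\to v_*^TK_{HH}^\dagger v_*$. Fix $n$ so that

$$\tfrac12\mathbb E_ug^2+\ell(v)\le J_B+\epsilon.$$

Let $g_B$ be the value of $g$ on $B$, set $t=1+\max|g|$, and assume $\sqrt N\ge2t$.

**A product over neurons.** Define the probability densities $f_1=1+g/\sqrt N$ and $f(\theta)=\prod_if_1(\theta_i)$. Since $g$ is bounded and centered,

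$$D_{\rm KL}(fU_N\|U_N)=N\,\mathbb E_u[f_1\log f_1]\longrightarrow\tfrac12\mathbb E_ug^2.$$

To draw $\theta\sim fU_N$, start from $X\sim U_N$ and independently redraw each neuron, with probability $t/\sqrt N$, from the law $(1+g/t)u\le2u$. The increments $z(\theta_i)-z(X_i)$ are iid, with mean $v/\sqrt N$ and second moment $O(N^{-1/2})$. Hence $F(\theta)-F(X)\to v$ in $L^2$, and (8) gives

$$\lim_NG_N(fU_N)=\tfrac12\mathbb E_ug^2+\ell(v)\le J_B+\epsilon.\tag{14}$$

**A sample of scalar products.** Define a random density $p$ relative to $u$ by

$$p=\begin{cases}1&\text{with probability }1-t/\sqrt N,\\ \mathbf 1_B/u(B)&\text{with probability }u(B)(t+g_B)/\sqrt N,\ \text{for each box }B.\end{cases}$$

These probabilities sum to one, every outcome is a scalar product, and $\mathbb Ep=f_1$ pointwise. Since $f_1\ge1-t/\sqrt N\ge1/2$,

$$\int\frac{\mathbb Ep^2}{f_1}\,du\le\frac{1-t/\sqrt N+\sum_B(t+g_B)/\sqrt N}{1-t/\sqrt N}\le1+\frac{4tM}{\sqrt N}.\tag{15}$$

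Take independent copies $p_{ij}$ of $p$ and put $\hat f(\theta)=L^{-1}\sum_{j=1}^L\prod_ip_{ij}(\theta_i)$. Then $\hat fU_N\in\mathcal S_{N,L}$ and $\mathbb E\hat f=f$. The inequality $\log x\le x-1$, at $x=\hat f/f$, gives pointwise

$$\mathbb E[\hat f\log\hat f]\le f\log f+\operatorname{Var}(\hat f)/f.$$

The loss term of $G_N$ is linear in the density, and $\operatorname{Var}\hat f(\theta)\le L^{-1}\prod_i\mathbb Ep(\theta_i)^2$. Thus (15) yields

$$\mathbb E\,G_N(\hat fU_N)-G_N(fU_N)\le\int\frac{\operatorname{Var}\hat f}{f}\,dU_N\le\frac1L\Big(1+\frac{4tM}{\sqrt N}\Big)^N\le\frac{e^{4tM\sqrt N}}{L}.$$

Take $L=\lceil e^{5tM\sqrt N}\rceil$ and an outcome of $\hat f$ whose objective is at most the average. With (14), this proves part 1.

**The remaining parts.** In part 2, these mixtures are eventually admissible for every $\epsilon$, and Corollary 5 gives the matching lower bound. In part 3, the construction at tolerance $\epsilon/2$ gives $\log L=O(\sqrt N)$. If $\log L=o(\sqrt N)$ along a subsequence, (13) would give $J_S\le J_B+\epsilon$, contrary to the choice of $\epsilon$. $\square$

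## C POSTERIOR APPROXIMATION AND THE LINEAR SCALE

Since $\mathcal S_{N,L}\subset\mathcal W_{N,L}$, Theorem 3 follows for both families from a lower bound for $\mathcal W_{N,L}$ and a construction in $\mathcal S_{N,L}$.

### C.1 THE GAP AND THE LOWER BOUND

Let $\nu=\mathcal N(0,K_{HH})$. The law $\nu_*=\mathcal N(v_*,K_{HH})$ has $\nu$-density proportional to $e^{\lambda_*^Tx}$, and

$$D_{\rm KL}(\nu_*\|Z^{-1}e^{-V}\nu)=\tfrac12v_*^TK_{HH}^\dagger v_*+\ell(v_*)+\log Z=\Delta.$$

Thus $\Delta\ge0$. If $\Delta=0$, the two continuous densities agree on the support of $\nu$, which is a linear subspace. Then $V$ is affine and nonnegative on that subspace, so it is constant there.

Suppose that, along a subsequence, $Q_N\in\mathcal W_{N,L_N}$ has $\log L_N=o(N)$ and $D_{\rm KL}(Q_N\|P_N)\le\epsilon$. The CLT gives $Z_N\to Z>0$, so $G_N(Q_N)$ is bounded by (1). Corollary 5 and (1) then give $\epsilon\ge J_B+\log Z=\Delta$. For $\epsilon<\Delta$, we conclude that $\liminf_NN^{-1}\log L_{\min}(N,\epsilon)>0$.

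### C.2 THE POSTERIOR OF A ROUNDED NETWORK

For any of the partitions in Appendix B.2, put

$$\bar F(\theta)=N^{-1/2}\sum_i\bar z(\theta_i),\qquad\bar P_N=\bar Z_N^{-1}e^{-V(\bar F)}U_N.$$

The density of $\bar P_N$ is constant on each of the $M^N$ products of boxes, so $\bar P_N\in\mathcal S_{N,M^N}$.

Under the prior, independence and centering give $\|F-\bar F\|_2=\|z-\bar z\|_2$ and $\|\bar F\|_2^2\le\|F\|_2^2=\operatorname{tr}K_{HH}$. By Jensen's inequality, both $Z_N$ and $\bar Z_N$ are at least $e^{-c(1+\operatorname{tr}K_{HH})}$. Both posteriors therefore have density at most $C$ relative to $U_N$.

Adding the two directions of KL cancels the normalizers, and (7) gives

$$\begin{aligned}D_{\rm KL}(\bar P_N\|P_N)+D_{\rm KL}(P_N\|\bar P_N)&=(\mathbb E_{\bar P_N}-\mathbb E_{P_N})[V(F)-V(\bar F)]\\&\le C\,\mathbb E_{U_N}|V(F)-V(\bar F)|\le C\|z-\bar z\|_2.\end{aligned}$$

The last bound does not depend on $N$, and it is at most $\epsilon$ for a fine enough fixed partition. Hence $\log L_{\min}(N,\epsilon)\le N\log M$ at every width. This completes the proof of Theorem 3. $\square$
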